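# Understanding Margin Adaptivity of Leave-One-Out Tuned Nearest Neighbors

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of neighbors in $k$-nearest neighbor classification is routinely chosen by minimizing the leave-one-out error. Under Tsybakov's margin condition a good $k$ yields fast rates, and a hold-out set is known to find one. Whether leave-one-out does so has remained open, because its terms are strongly dependent and its known concentration bounds deteriorate as $k$ grows. We settle the question with a localized deviation inequality that holds for all $k$ at once, in every metric space. It implies that *with margin exponent $\alpha$, the tuned classifier matches the best $k$ up to a factor $1+\varepsilon$ and a remainder $n^{-(1+\alpha)/(3+\alpha)+\varepsilon}$*. The exponent is exact for every finite $\alpha>0$, and it is strictly worse than the exponent $(1+\alpha)/(2+\alpha)$ of hold-out selection. We then determine when the difference matters for $\beta$-Hölder regression functions on $[0,1]^d$. *Over arbitrary marginals, leave-one-out is minimax adaptive for every $\beta<d$, with no logarithmic loss. Under a minimal mass condition, it is minimax adaptive when $(1+\alpha)\beta<d$ and polynomially suboptimal when $\alpha\beta<d<(1+\alpha)\beta$.*

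## 1 Introduction

The $k$-nearest neighbor ($k$-NN) rule is one of the oldest classifiers, and its behavior for a well-chosen $k$ is well understood. It is universally consistent in Euclidean space [1, 2]. Under the margin condition of Mammen and Tsybakov [3, 4], it attains minimax rates that can be much faster than $n^{-1/2}$ [5–8]. The right $k$, however, depends on the unknown smoothness, dimension and noise level. The textbook remedy is to compute the leave-one-out (LOO) error for every $k$, take a minimizer, and run the rule on the whole sample.

The theory of fast rates does not cover this procedure. Hold-out selection adapts to the margin condition [9], but the proof needs validation data that are independent of the candidate classifiers. Its extension to cross-validation with refitting assumes an exponential form of stability [10]. For $k$-NN classification, the known deviation bounds for the LOO error are of order at least $n^{-1/2}$, and their exponential versions are vacuous for large $k$ [11–13]. We therefore study two questions:

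- *Does the LOO choice of $k$ inherit the fast rates of the best $k$, and with what remainder?*
- *For which smoothness and margin parameters is the resulting classifier minimax optimal?*

Our first contribution is a margin-adaptive oracle inequality, given in Section 3.1. It needs no assumption on the geometry and no restriction on the range of $k$. For a fixed number of classes, Theorem 3.2 reads

$$
\text{excess risk of the tuned rule}\ \le\ (1+\varepsilon)\cdot\text{excess risk of the best }k\ +\ n^{-\frac{1+\alpha}{3+\alpha}+\varepsilon}.
$$

The main difficulty is localization. We must show that a classifier which rarely disagrees with the Bayes rule cannot have a very optimistic LOO error, even though a great many of its votes may be almost tied. We control those votes with an anti-concentration inequality for high-codimension corners of a polyhedron.

Our second contribution is a matching lower bound, given in Section 3.2. For every $\alpha\in(0,\infty)$ there are distributions on which the best $k$ has exponentially small excess risk, while *the LOO choice has excess risk at least of order $n^{-(1+\alpha)/(3+\alpha)}$*. On these distributions LOO is polynomially worse than a single split of the data.

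Finally, Section 3.3 applies both results to Hölder classes. LOO tuning is minimax adaptive when the marginal is unrestricted. Under a minimal mass condition, its optimality has a sharp threshold at $(1+\alpha)\beta=d$.

## 2 Preliminaries

### 2.1 Notations

Let $(X,Y)$ take values in $\mathcal X\times\mathcal Y$, where $\mathcal Y$ has $M$ elements. The sample $S=((X_i,Y_i))_{i\le n}$ consists of independent copies of $(X,Y)$. The risk of a classifier $f$ is $R(f)=\mathbb P(f(X)\ne Y)$. We fix a Bayes classifier $f^*$ and write

$$
\mathcal E(f)=R(f)-R(f^*),\qquad D(f)=\mathbb P\big(f(X)\ne f^*(X)\big).
$$

For a trained classifier these quantities are conditional on $S$. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ independent of the sample size, and $a\asymp b$ if also $b\lesssim a$. Unmarked norms are Euclidean.

### 2.2 Leave-one-out tuning of nearest neighbors

Fix a measurable dissimilarity $\mathcal X\times\mathcal X\to\mathbb R$, which need not be a metric. The classifier $f_{n,k}$ returns the most frequent label among the $k$ sample points least dissimilar to the query. Ties in dissimilarity go to the smaller index, and ties in the vote follow a fixed order on $\mathcal Y$.

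Let $f^{(i)}_{n,k}$ be the same rule with the $i$-th observation deleted. For $1\le k\le n-1$, set

$$
\widehat R_k=\frac1n\sum_{i=1}^n\mathbf 1\{f^{(i)}_{n,k}(X_i)\ne Y_i\},\qquad
\widehat{\mathcal E}_k=\widehat R_k-\frac1n\sum_{i=1}^n\mathbf 1\{f^*(X_i)\ne Y_i\}.
$$

The tuned classifier is $\hat f=f_{n,\hat k}$, where $\hat k$ is any minimizer of $\widehat R_k$. Note that $\hat k$ also minimizes $\widehat{\mathcal E}_k$, and that $\mathbb E\widehat{\mathcal E}_k=\mathbb E\,\mathcal E(f_{n-1,k})$.

### 2.3 Fast rates via the margin condition

Let $g(x)$ be the difference between the largest and second largest conditional class probabilities at $x$.

**Definition 2.1 (Margin condition).** For $\alpha\in(0,\infty)$, the $(\alpha,B)$-margin condition holds if $\mathbb P(g(X)\le t)\le Bt^\alpha$ for all $t>0$. For $\alpha=\infty$, it holds if $g(X)\ge1/B$ almost surely.

Exponents at $\alpha=\infty$ are understood as limits. Under this condition every classifier satisfies

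$$
D(f)\le(B+1)\,\mathcal E(f)^{\alpha/(1+\alpha)}. \tag{1}
$$

For finite $\alpha$, this follows from $D(f)\le Bt^\alpha+\mathcal E(f)/t$ with $t=\mathcal E(f)^{1/(1+\alpha)}$. For $\alpha=\infty$ it is immediate. Our benchmark is the following standard result, which we use only for comparison.

**Theorem 2.1 (Hold-out selection, see [9, Section 8.5]).** *Assume the $(\alpha,B)$-margin condition with $M=2$. Let $\tilde f$ minimize the empirical error among $f_1,\dots,f_J$ on $v$ observations that are independent of these classifiers. For every $\varepsilon>0$,*

$$
\mathbb E\,\mathcal E(\tilde f)\le(1+\varepsilon)\min_j\mathbb E\,\mathcal E(f_j)+C_{\varepsilon,B}\Big(\frac{\log 2J}{v}\Big)^{\frac{1+\alpha}{2+\alpha}}.
$$

The proof applies Bernstein's inequality to independent validation losses. In $\widehat R_k$, by contrast, one observation can influence every term.

## 3 Main theoretical results

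Section 3.1 gives the localized deviation bound (Theorem 3.1) and the oracle inequality (Theorem 3.2). Section 3.2 shows that the remainder is exact (Theorem 3.3). Section 3.3 draws the consequences for minimax adaptivity (Theorem 3.4).

### 3.1 General oracle inequality

To compare $\widehat{\mathcal E}_k$ with $\mathcal E(f_{n,k})$, we draw $2n$ points and use random signs $\sigma_i$ to mark each as a training point or a test point. We then treat one class at a time, conditionally on the signs of all other classes. Under this conditioning, the indicator $h_i$ that point $i$ is classified correctly becomes a threshold function of the other signs, with weights in $\{0,1\}$. The problem reduces to proving that, with high probability,

$$
\underbrace{\sum_i\sigma_ih_i}_{\text{optimism of LOO}}\ \le\ n^\varepsilon\Big(1+\underbrace{\sum_ih_i}_{\text{disagreements with }f^*}\Big)^{2/3}.
$$

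Here the sums run over the points that $f^*$ misclassifies. The remaining points are handled by symmetry. This yields the following result.

**Theorem 3.1 (Localized deviation bound, proof in Appendix B.1).** *For all $\varepsilon,A>0$ there is $n_0(\varepsilon,A)$ such that the following holds for $n\ge n_0$, every distribution and every dissimilarity. With probability at least $1-n^{-A}$, simultaneously for all $1\le k\le n-1$,*

$$
\mathcal E(f_{n,k})\le\widehat{\mathcal E}_k+n^\varepsilon\left[\Big(\frac Mn\Big)^{1/3}D(f_{n,k})^{2/3}+\frac Mn\right].
$$

*Remark.* **The bound must be one-sided.** Take binary labels that are fair coins independent of $X$, with $n$ even and $k=n-1$. With probability of order $n^{-1/2}$ the labels are balanced, and then $\widehat R_k=1$ although the risk is $1/2$. This classical example does not obstruct selection. Overestimation matters only at the best $k$, where unbiasedness controls it.

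*Remark.* **Comparison with existing bounds.** The exponential inequality of Celisse and Mary-Huard [13] has deviations of order $k/\sqrt n$, with a constant exponential in the dimension. Bax, Weng and Tian [14] obtain $\sqrt{(k+\log n)/n}$ for a different estimator. The bound in Theorem 3.1 involves neither $k$ nor the dimension explicitly. For fixed $M$, it shrinks to $n^{-1+\varepsilon}$ as the classifier approaches $f^*$.

**Theorem 3.2 (Margin-adaptive oracle inequality, proof in Appendix B.2).** *Let $\varepsilon\in(0,1)$ and assume the $(\alpha,B)$-margin condition with $\alpha\in(0,\infty]$. For $n\ge n_0(\varepsilon,B)$,*

$$
\mathbb E\,\mathcal E(\hat f)\le(1+\varepsilon)\min_{1\le k\le n-1}\mathbb E\,\mathcal E(f_{n-1,k})+n^\varepsilon\Big(\frac Mn\Big)^{\frac{1+\alpha}{3+\alpha}}.
$$

*Remark.* **Fast rates without sample splitting.** The procedure uses no knowledge of $\alpha$ or $B$, and it competes with the best rule trained on $n-1$ points. For fixed $M$, the remainder is smaller than $n^{-1/2}$ when $\alpha>1$. Under bounded noise it is $n^{-1+o(1)}$.

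*Remark.* **Tuning the metric.** Since $A$ is arbitrary, a union bound extends both theorems to joint minimization over $k$ and polynomially many prespecified dissimilarities.

### 3.2 Tightness on atomic distributions

The remainder in Theorem 3.2 is larger than the one in Theorem 2.1. We now show that this gap is a property of LOO itself.

#### 3.2.1 Setting

Let $\mathcal Y=\{-1,1\}$ and $\eta(x)=\mathbb E[Y\mid X=x]$, so that $g=|\eta|$. Fix $\alpha\in(0,\infty)$. Let $s$ be the smallest even integer with $s\ge n^{2/(3+\alpha)}$, and put

$$
m=\lceil\sqrt s\,\rceil,\qquad \gamma=\frac1{24\sqrt s}.
$$

We consider finitely supported marginals on a metric space, with two kinds of atoms.

**Light atoms.** There are $m$ of these, each with mass $2s/n$ and $\eta=\gamma$. Their total mass is $\pi=2ms/n\asymp\gamma^\alpha$.

**Heavy atoms.** Every other atom has mass at least $2s/n$ and $\eta\ge(\log n)/\sqrt s$.

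The Bayes classifier is the constant $1$.

#### 3.2.2 Theoretical results

**Theorem 3.3 (Lower bound, proof in Appendix B.3).** *There is $c>0$ such that, for $n\ge n_0(\alpha)$, every distribution in Section 3.2.1 satisfies*

$$
\mathbb E\,\mathcal E(\hat f)\ge c\,n^{-\frac{1+\alpha}{3+\alpha}}.
$$

*If there is a single heavy atom and it has $\eta=1$, then the $(\alpha,B)$-margin condition holds with $B=B(\alpha)$, and $\min_k\mathbb E\,\mathcal E(f_{n-1,k})\le e^{-cn}$.*

*Remark.* **Exactness of the exponent.** The exponent in Theorem 3.2 cannot be improved, even if $1+\varepsilon$ is replaced by a polynomial in $n$. On the distributions with one heavy atom, an even split of the data achieves $O((\log n/n)^{(1+\alpha)/(2+\alpha)})$ by Theorem 2.1.

*Remark.* **Where the loss comes from.** At $k=s-1$, deleting a point changes a prediction only if a vote is exactly tied. In the absence of ties, the LOO error therefore equals the training error and rewards fitting the noise. Ties restore unbiasedness on average. With only $\sqrt s$ light atoms, however, there is a constant probability that no tie occurs.

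### 3.3 Implications on minimax adaptivity

#### 3.3.1 Learning setup

Let $\mathcal X=[0,1]^d$ with the Euclidean metric, let $\mathcal Y=\{-1,1\}$, and let $\mu$ be the law of $X$. Fix $\beta\in(0,1]$, $\alpha\in(0,\infty)$ and $L\ge1$.

**Arbitrary marginals.** The class $\mathcal H$ consists of the distributions that satisfy the $(\alpha,L)$-margin condition and have $|\eta(x)-\eta(x')|\le L\|x-x'\|^\beta$ on the support of $\mu$.

**Minimal mass.** The subclass $\mathcal H_+$ also requires that every closed ball of radius $r\le1$ centered in the support has mass at least $r^d/L$.

#### 3.3.2 Theoretical results

The two minimax rates below are those of Audibert and Tsybakov [5], and their attainment with a suitable deterministic $k$ is known [6–8]. What is new is the behavior of $\hat f$.

**Theorem 3.4 (Range of adaptivity, proof in Appendix B.4).** *Let $L\ge L_0(\alpha,\beta,d)$.*

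1. *Suppose $\beta<d$. The minimax excess risk over $\mathcal H$ and $\sup_{\mathcal H}\mathbb E\,\mathcal E(\hat f)$ are both of order $n^{-(1+\alpha)/(2+\alpha+d/\beta)}$.*
2. *Suppose $\alpha\beta<d$. The minimax excess risk over $\mathcal H_+$ is of order $n^{-(1+\alpha)/(2+d/\beta)}$, and*

$$
\sup_{\mathcal H_+}\mathbb E\,\mathcal E(\hat f)=
\begin{cases}
\Theta\big(n^{-\frac{1+\alpha}{2+d/\beta}}\big)&\text{if }(1+\alpha)\beta<d,\\[4pt]
n^{-\frac{1+\alpha}{3+\alpha}+o(1)}&\text{if }(1+\alpha)\beta\ge d.
\end{cases}
$$

*Remark.* **No logarithmic price.** For $d\ge2$, the textbook procedure is minimax optimal over $\mathcal H$, up to constants, for all $\beta\in(0,1]$ and all $\alpha\in(0,\infty)$ at once.

*Remark.* **Where splitting wins.** Hold-out selection is minimax optimal over $\mathcal H_+$ whenever $\alpha\beta<d$. For example, when $d=\beta=1$ and $\alpha=1/2$, it attains $n^{-1/2}$, while the worst-case rate of LOO is $n^{-3/7+o(1)}$.

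## 4 Related work

**Leave-one-out for nearest neighbors.** Distribution-free bounds for the deleted estimate go back to Rogers and Wagner [11] and Devroye and Wagner [12]; see also [2, Chapter 24] and [13]. They concern a fixed $k$. Bax et al. [14] correct a hold-out estimate with further hold-out sets, which is related to the telescoping sum in Lemma B.1. For regression with squared loss, Li [15] proves consistency of the LOO choice, and Azadkia [16] obtains a remainder $\sqrt{\log n/n}$ with dimension-dependent constants. Her argument uses the quadratic form of the criterion, which the 0–1 loss lacks. Hall, Park and Samworth [17] study the choice of $k$ in smooth classification models. Sharp bounds for uniformly stable algorithms [18, 19] do not help here, since one observation can flip a $k$-NN prediction.

**Margin-adaptive selection.** Arlot and Celisse [20] survey cross-validation. Fast-rate oracle inequalities are known for hold-out selection [9] and for its aggregated version [21]. Lecué and Mitchell [10] treat cross-validation with refitting under an exponential stability assumption. We use the standard ghost-sample symmetrization and the standard passage from a localized bound to an oracle inequality.

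**Anti-concentration for polyhedra.** Nazarov's method bounds the Gaussian surface area of a polyhedron by moving outward from its facets [22, 23]. Kane [24] and O'Donnell, Servedio and Tan [25] prove related bounds on the discrete cube. Lemma B.2 uses outward displacement to obtain a bound that improves geometrically with the number of nearly tight, quantitatively independent constraints. We combine it with random sampling of constraints in the style of Clarkson and Shor [26], and with the coloring argument familiar from Janson [27].

## 5 Conclusion

Leave-one-out tuning of the $k$-NN classifier adapts to the margin condition in every metric space, with remainder exponent exactly $(1+\alpha)/(3+\alpha)$. This suffices for minimax adaptivity over Hölder classes with arbitrary marginals when $\beta<d$. Under a minimal mass condition, the threshold for adaptivity is $(1+\alpha)\beta=d$.

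**Limitations.** The upper bounds determine exponents, and the threshold $n_0$ in our proof grows very quickly as $\varepsilon\to0$. We do not know whether $n^\varepsilon$ can be replaced by a power of $\log n$, or whether the dependence on $M$ is needed. The lower bound uses marginals with atoms, and the upper bound uses the fact that all neighbors have equal weight.

## Appendix A: Threshold systems used in Section 3.1

**Systems.** A *threshold system* of size $N$ consists of rows $w_1,\dots,w_N\in\{0,1\}^N$ with $w_{ii}=0$, and thresholds $a_i\in\mathbb Z+\frac12$. For $\sigma$ uniform on $\{-1,1\}^N$, define

$$
v_i=\langle w_i,\sigma\rangle,\qquad h_i=\mathbf 1\{v_i>a_i\},\qquad \Delta_i=|v_i-a_i|\ge\tfrac12,
$$

$$
F=\sum_i\sigma_ih_i,\qquad H=\sum_ih_i .
$$

Row $i$ is *active* if $h_i=1$. Choosing $a_i>N$ switches the row off.

**Partitions.** A list of at most $r$ rows generates a partition $\mathcal P$ of the coordinates into at most $2^r$ cells: two coordinates share a cell if each listed row takes the same value on both. Let $\Pi_r$ be the family of these partitions, so that $|\Pi_r|\le(N+1)^r$.

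Given $\mathcal P$, let $u_i$ be the vector obtained by averaging $w_i$ over each cell. Put $e_i=w_i-u_i$ and $\rho_i=\rho_i(\mathcal P)=\|e_i\|$. Thus $\rho_i$ is the distance from $w_i$ to the vectors that are constant on cells, and it does not increase when $\mathcal P$ is refined. Also $\|e_i\|_\infty\le1$ and $\rho_i\le\sqrt N$.

Let $\tilde u_i\in\{0,1\}^N$ be the rounding of $u_i$, with $1/2$ rounded down. Summing over cells gives

$$
\rho_i^2=\sum_ju_{ij}(1-u_{ij}),\qquad
\#\{j:w_{ij}\ne\tilde u_{ij}\}=\sum_j\min(u_{ij},1-u_{ij})\in[\rho_i^2,2\rho_i^2]. \tag{2}
$$

Set $\bar v_i=v_i+\tilde u_{ii}\sigma_i$ and $\bar h_i=\mathbf 1\{\bar v_i>a_i\}$. Since $\tilde u_{ii}\in\{0,1\}$,

$$
\sigma_ih_i\le\sigma_i\bar h_i,\qquad |\bar v_i-a_i|\ge\max(\tfrac12,\Delta_i-1)\ge\Delta_i/3. \tag{3}
$$

**States.** Let $\omega(\sigma)$ be the vector of sums of $\sigma$ over the cells. Then $v_i=\ell_i(\omega(\sigma))+\langle e_i,\sigma\rangle$ for a linear function $\ell_i$. A *state* is a pair $(\mathcal P,\omega)$ in which $\omega$ is a possible value of $\omega(\sigma)$. There are at most $(N+1)^{r+2^r}$ states with $\mathcal P\in\Pi_r$.

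To *freeze* a state means to replace $\omega(\sigma)$ by the constant $\omega$ in a formula. The signs remain independent and uniform, so this is not conditioning. After a union bound over states, we may substitute $\omega=\omega(\sigma)$.

**Conventions.** The parameters $\varepsilon,A,r,q$ are constants, and $N$ is large in terms of them only. A probability is *negligible* if it is eventually smaller than every fixed power of $1/N$, uniformly over systems. Negligible bounds survive a union bound over states.

## Appendix B: Proofs

### B.1 Proof of Theorem 3.1

The goal is Lemma B.4, which bounds $F$ in terms of $H$. Lemma B.1 first bounds $F$ in terms of the size of the system. Lemmas B.2 and B.3 then allow us to pass to subsystems whose size is close to $H$.

**Lemma B.1 (Bound in terms of size).** *Fix $\varepsilon,A>0$. For large $N$, every threshold system of size $m\le N$ satisfies $\mathbb P(F>N^\varepsilon m^{2/3})\le N^{-A}$.*

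*Proof.* Since $F\le m$, we may assume $m\ge N^{3\varepsilon}$. Put $K=N^{\varepsilon/2}$ and fix an integer $r>2A/\varepsilon$.

*Step 1: finding a good partition.* We claim that, outside an event of probability $N^{-A}/2$, some $\mathcal P\in\Pi_r$ satisfies

$$
\sum_i\rho_i(\mathcal P)/\Delta_i\le2Km. \tag{4}
$$

Fix a sequence $(i_1,\dots,i_r)$. Let $\mathcal P_l$ be generated by its first $l$ rows, and put

$$
\varrho_l=\rho_{i_l}(\mathcal P_{l-1}),\qquad Z_l=\mathbf 1\{\varrho_l\ge K/2\}\,\varrho_l/\Delta_{i_l}\le2\sqrt N .
$$

Suppose $\varrho_l\ge K/2$. Within each cell of $\mathcal P_{l-1}$, match as many coordinates as possible where $w_{i_l}$ is $1$ with coordinates where it is $0$. By (2), this gives $p\ge\varrho_l^2$ pairs.

Condition on the unmatched signs and on the sum of each pair. This determines the cell sums of $\mathcal P_{l-1}$, and hence $Z_1,\dots,Z_{l-1}$. Conditionally, $v_{i_l}$ is a constant plus a sum of $p'$ independent signs, where $p'$ is the number of pairs with sum zero.

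The event $p'<p/4$ has probability at most $e^{-p/8}\le e^{-K^2/32}$. Outside it, each value of $v_{i_l}$ has conditional probability at most $1/\sqrt{p'}\le2/\varrho_l$. There are at most $N+1$ such values, all integers, so a harmonic sum bounds the conditional mean of $Z_l$ by $C\log N$. Therefore

$$
\mathbb E[Z_1\cdots Z_l]\le C\log N\;\mathbb E[Z_1\cdots Z_{l-1}]+(2\sqrt N)^re^{-K^2/32}.
$$

By induction, $\mathbb E[Z_1\cdots Z_r]\le(2C\log N)^r$.

Rows with $\rho_i<K/2$ contribute at most $Km$ to (4). So if (4) fails for every $\mathcal P\in\Pi_r$, then $\sum_{i_l}Z_l>Km$ for every prefix $(i_1,\dots,i_{l-1})$. The sum of $Z_1\cdots Z_r$ over all $m^r$ sequences then exceeds $(Km)^r$. By Markov's inequality, this has probability at most $(2C\log N/K)^r\le N^{-A}/2$.

*Step 2: approximation from subsamples.* Fix $\mathcal P\in\Pi_r$. Let $I$ be the set of indices lying in cells of size at least $m^{2/3}$. At most $2^rm^{2/3}$ indices are outside $I$. For $i\in I$, (2) gives

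$$
(\tilde u_{ii}-u_{ii})^2\le u_{ii}(1-u_{ii})\le\rho_i^2m^{-2/3}.
$$

Let $\tau_1,\dots,\tau_m$ be independent and uniform on $[0,1]$, independent of $\sigma$. Let $t$ range over $1/2,1/4,\dots,t_0$, where $t_0\in[m^{-2/3},2m^{-2/3})$. Define

$$
v_i^t=\ell_i(\omega)+\frac1{1-t}\sum_{j\ne i:\ \tau_j>t}e_{ij}\sigma_j,\qquad h_i^t=\mathbf 1\{v_i^t>a_i\}.
$$

For $\omega=\omega(\sigma)$, the mean of $v_i^t$ over $\tau$ is $\bar v_i-(\tilde u_{ii}-u_{ii})\sigma_i$, and its variance is at most $2t\rho_i^2$. Hence $\mathbb E_\tau(v_i^t-\bar v_i)^2\le3t\rho_i^2$ for $i\in I$. Markov's inequality and (3) give

$$
\mathbb P_\tau(h_i^t\ne\bar h_i)\le6\sqrt t\,\rho_i/\Delta_i. \tag{5}
$$

*Step 3: telescoping.* Put $h_i^1=0$ and $d_i^t=h_i^t-h_i^{2t}\in\{-1,0,1\}$. Freeze the state. Given $\tau$, the variables $d_i^t$ depend only on the signs $\sigma_j$ with $\tau_j>t$. Thus, for every $\lambda>0$,

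$$
\mathbb E_\sigma\exp\Big(\sum_{i\in I:\ \tau_i\le t}\big(\lambda\sigma_id_i^t-\tfrac{\lambda^2}2|d_i^t|\big)\Big)\le1.
$$

Average over $\tau$ and apply Jensen's inequality. Since $d_i^t$ does not depend on $\tau_i$,

$$
\mathbb E_\sigma\exp\Big(t\sum_{i\in I}\big(\lambda\sigma_i\mathbb E_\tau d_i^t-\tfrac{\lambda^2}2\mathbb E_\tau|d_i^t|\big)\Big)\le1.
$$

Take $\lambda=m^{-1/2}t^{-3/4}$. Outside an event of negligible probability, for all states and all $t$,

$$
\sum_{i\in I}\sigma_i\mathbb E_\tau d_i^t\le\frac\lambda2\sum_{i\in I}\mathbb E_\tau|d_i^t|+\frac{\log^2N}{\lambda t}. \tag{6}
$$

Now choose $\mathcal P$ satisfying (4), and substitute $\omega=\omega(\sigma)$. We have $\sum_{i\in I}\mathbb E_\tau|d_i^t|\le30Km\sqrt t$, by (5) when $t\le1/4$ and trivially when $t=1/2$. So the right side of (6) is at most $16K\sqrt m\,t^{-1/4}$. Using $h_i^{t_0}=\sum_td_i^t$, together with (3) and (5), we obtain

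$$
F\le2^rm^{2/3}+12Km\sqrt{t_0}+16K\sqrt m\sum_tt^{-1/4}\le(2^r+CK)\,m^{2/3}\le N^\varepsilon m^{2/3}.\qquad\blacksquare
$$

The next lemma says that a random point is unlikely to lie inside a polyhedron and close to many independent facets. There is no union-bound factor for the choice of those facets.

**Lemma B.2 (Corners of a polyhedron).** *Fix $\varepsilon\in(0,1)$ and an integer $q\ge1$. Put $\theta=N^{-\varepsilon}$ and $\kappa=\theta^{1/20}$. Consider at most $N$ affine functions $\varphi_i(y)=\langle b_i,y\rangle-c_i$ on $\mathbb R^N$, with $\|b_i\|=1$ and $\|b_i\|_\infty\le2\theta$. Let $E$ be the event that both of the following hold:*

- *$\varphi_i(\sigma)\le0$ for all $i$;*
- *there are $i_1,\dots,i_q$ with $\varphi_{i_l}(\sigma)\ge-\theta$, such that each $b_{i_l}$ is at distance at least $\kappa$ from the span of $b_{i_1},\dots,b_{i_{l-1}}$.*

*Then $\mathbb P(E)\le\kappa^{q/2}$ for large $N$.*

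*Proof.* We may assume that the polyhedron is nonempty. Let $\mathcal Z$ be the set of all vectors $\sum_{l=1}^q\lambda_lb_{i_l}$, with arbitrary indices and with $\lambda_l\in\kappa\mathbb Z\cap[0,1]$. Then $|\mathcal Z|\le N^{2q}$. Every $\zeta\in\mathcal Z$ has $\|\zeta\|\le q$ and $\|\zeta\|_\infty\le2q\theta\le1$.

If $\sigma$ lies in the polyhedron, let $\mathcal Z(\sigma)\subseteq\mathcal Z$ consist of the vectors that can be formed from indices with $\varphi_i(\sigma)\ge-\theta$. Otherwise let $\mathcal Z(\sigma)$ be empty.

On $E$, the set $\mathcal Z(\sigma)$ contains at least $\kappa^{-q}$ points at mutual distance at least $\kappa^2$. Indeed, use the indices $i_1,\dots,i_q$ from the definition of $E$. For two distinct coefficient vectors, the last coordinate where they differ forces a distance of at least $\kappa\cdot\kappa$.

*Step 1: an outward displacement can be recovered.* Let $\psi(y)$ be the shortest vector $z$ such that $\varphi_i(y-z)\le\theta^{1/3}$ for all $i$. Put $\Gamma=\exp(q^2+(\log N)^{2/3})=N^{o(1)}$. We claim that, for every $\zeta\in\mathcal Z$ and $\delta\ge\theta^{1/7}$,

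$$
\mathbb P\big(\operatorname{dist}(\zeta,\mathcal Z(\sigma))\le\delta\big)\le\Gamma\,\mathbb P\big(\|\psi(\sigma)-\zeta\|\le3\delta\big)+N^{-2q}. \tag{7}
$$

Independently for each $j$, let $\sigma'_j=\operatorname{sign}\zeta_j$ with probability $|\zeta_j|$, and let $\sigma'_j=\sigma_j$ otherwise. The vector $\xi=\sigma'-\sigma-\zeta$ has independent centered coordinates, with $|\xi_j|\le3$ and $\mathbb E\xi_j^2\le2|\zeta_j|\le4q\theta$. Hence $\langle b_i,\xi\rangle$ has variance at most $4q\theta$ and summands bounded by $6\theta$. By Bernstein's inequality, $\max_i|\langle b_i,\xi\rangle|\le\theta^{1/3}$ outside an event of negligible probability.

Suppose this bound holds, and suppose $\|\zeta-\zeta_0\|\le\delta$ for some $\zeta_0\in\mathcal Z(\sigma)$. Put $z=\psi(\sigma')$. For all $i$,

$$
\varphi_i(\sigma'-\zeta)=\varphi_i(\sigma)+\langle b_i,\xi\rangle\le\theta^{1/3},
$$

so $\|z\|\le\|\zeta\|$. For every index used in $\zeta_0$,

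$$
\langle b_i,\zeta-z\rangle=\varphi_i(\sigma'-z)-\varphi_i(\sigma'-\zeta)\le3\theta^{1/3}.
$$

The coefficients of $\zeta_0$ lie in $[0,1]$, so $\langle\zeta_0,\zeta-z\rangle\le3q\theta^{1/3}\le\delta^2$. It follows that

$$
\|\zeta-z\|^2\le2\langle\zeta,\zeta-z\rangle\le2\delta^2+2\delta\|\zeta-z\|,
$$

and therefore $\|\psi(\sigma')-\zeta\|\le3\delta$.

With respect to the uniform law, $\sigma'$ has density $\prod_j(1+\zeta_jy_j)\le e^{\langle\zeta,y\rangle}$ at $y$. By Hoeffding's inequality, $\langle\zeta,\sigma'\rangle>\log\Gamma$ has probability at most $\exp(-(\log N)^{4/3}/(2q^2))$, which is negligible. Changing measure from $\sigma'$ to $\sigma$ proves (7).

*Step 2: summing over displacements.* Let $\nu_\delta(\zeta)$ be the number of points of $\mathcal Z$ within distance $\delta$ of $\zeta$. Any two points within $3\delta$ of $\psi(\sigma)$ are within $6\delta$ of each other. Hence

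$$
\sum_{\zeta\in\mathcal Z}\frac{\mathbf 1\{\|\psi(\sigma)-\zeta\|\le3\delta\}}{\nu_{6\delta}(\zeta)}\le1.
$$

Dividing (7) by $\nu_{6\delta}(\zeta)$ and summing over $\zeta$ gives

$$
\mathbb E\sum_{\zeta\in\mathcal Z}\frac{\mathbf 1\{\operatorname{dist}(\zeta,\mathcal Z(\sigma))\le\delta\}}{\nu_{6\delta}(\zeta)}\le\Gamma+1. \tag{8}
$$

Suppose $E$ occurs and $2\delta<\kappa^2$. The $\delta$-balls around the separated points $\zeta_0\in\mathcal Z(\sigma)$ are disjoint. Each contributes at least $\nu_\delta(\zeta_0)/\nu_{7\delta}(\zeta_0)$ to the sum in (8).

Use the radii $\delta_j=7^j\theta^{1/7}$ for $0\le j<J$, where $J=\lfloor\log_7\theta^{-1/56}\rfloor$. All of them are at most $\theta^{1/8}<\kappa^2/2$. For each $\zeta_0$, the product of the $J$ ratios telescopes and is at least $N^{-2q}$. By the arithmetic–geometric mean inequality, their average is at least $N^{-2q/J}\ge c(\varepsilon,q)>0$.

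Averaging (8) over $j$ yields $c(\varepsilon,q)\,\kappa^{-q}\,\mathbb P(E)\le\Gamma+1$. Since $\Gamma=N^{o(1)}$, the lemma follows. ∎

For a threshold system and a partition, define the set of *nearly tied* rows by

$$
\mathcal J(\mathcal P)=\{i:\Delta_i\le\theta\rho_i(\mathcal P)\},\qquad\theta=N^{-\varepsilon}.
$$

This set can only shrink when $\mathcal P$ is refined, and its members have $\rho_i\ge1/(2\theta)$.

**Lemma B.3 (Few nearly tied rows).** *Fix $\varepsilon\in(0,1)$ and $A>0$. There is $r=r(\varepsilon,A)$ such that, for large $N$ and with probability at least $1-N^{-A}$, some $\mathcal P\in\Pi_r$ satisfies $|\mathcal J(\mathcal P)|\le(1+H)\log^2N$.*

*Proof.* Define

$$
r_0=0,\qquad q_l=\lceil40(r_l+2^{r_l}+A+3)/\varepsilon\rceil,\qquad r_{l+1}=r_l+q_l.
$$

Let $l^*=\lceil10/\varepsilon\rceil$ and $r=r_{l^*}$. We first show that every fixed set $\mathcal R$ of rows satisfies

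$$
\mathbb P\big(\mathcal R\text{ has no active row and meets }\mathcal J(\mathcal P)\text{ for all }\mathcal P\in\Pi_r\big)\le N^{-A-2}. \tag{9}
$$

For each $l<l^*$ and each state with $\mathcal P\in\Pi_{r_l}$, apply Lemma B.2 with $q=q_l$ to the functions

$$
\varphi_i(y)=\frac{\ell_i(\omega)+\langle e_i,y\rangle-a_i}{\rho_i},\qquad i\in\mathcal R,\quad\rho_i\ge\frac1{2\theta}.
$$

Since $\kappa^{q_l/2}=N^{-\varepsilon q_l/40}$, the union of the resulting events has probability at most $N^{-A-2}$.

Suppose none of these events occurs and $\mathcal R$ has no active row. Start from the trivial partition $\mathcal P_0$. Given $\mathcal P_l\in\Pi_{r_l}$, select rows of $\mathcal R\cap\mathcal J(\mathcal P_l)$ one at a time, as long as some $e_i/\rho_i$ is at distance at least $\kappa$ from the span of those already selected. The event for the state $(\mathcal P_l,\omega(\sigma))$ does not occur, so fewer than $q_l$ rows are selected.

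Let $\mathcal P_{l+1}\in\Pi_{r_{l+1}}$ refine $\mathcal P_l$ by the selected rows. Their residuals $e_i$, and all the old averages $u_i$, are constant on the new cells. Therefore

$$
\rho_i(\mathcal P_{l+1})\le\kappa\,\rho_i(\mathcal P_l)\qquad\text{for all }i\in\mathcal R\cap\mathcal J(\mathcal P_l).
$$

A row in $\mathcal R\cap\mathcal J(\mathcal P_{l^*})$ would belong to all the earlier sets. It would then satisfy $1/(2\theta)\le\rho_i(\mathcal P_{l^*})\le\kappa^{l^*}\sqrt N\le1$, which is impossible. This proves (9).

Next, for $0\le j\le N$, let $E_j$ be the event that $H=j$ and $|\mathcal J(\mathcal P)|>(1+j)\log^2N$ for all $\mathcal P\in\Pi_r$. Draw $\mathcal R$ independently of $\sigma$, keeping each row independently with probability $1/(2+2j)$.

For $\sigma\in E_j$, the set $\mathcal R$ avoids all active rows with probability at least $1/2$. It misses some $\mathcal J(\mathcal P)$ with probability at most $(N+1)^re^{-(\log^2N)/2}\le1/4$. Averaging (9) over $\mathcal R$ gives $\mathbb P(E_j)\le4N^{-A-2}$. Summing over $j$ completes the proof. ∎

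**Lemma B.4 (Localized bound).** *Fix $\varepsilon,A>0$. For large $N$, every threshold system of size $N$ satisfies*

$$
\mathbb P\big(F>N^\varepsilon(1+H)^{2/3}\big)\le N^{-A}.
$$

*Proof.* It suffices to prove the bound with $N^{8\varepsilon}$ in place of $N^\varepsilon$, for $\varepsilon\in(0,1)$. Take $r$ from Lemma B.3, applied with $A+1$, and put $T=\lceil\theta^{-3}\rceil$. Given $\mathcal P\in\Pi_r$, call row $i$ *narrow* if $\rho_i\le T$, and *wide* otherwise. We bound both contributions to $F$ simultaneously for all $\mathcal P\in\Pi_r$.

*Narrow rows.* We have

$$
\bar v_i=\langle\tilde u_i,\sigma\rangle+\sum_{j\ne i}(w_{ij}-\tilde u_{ij})\sigma_j,
$$

and the first term is a function of $\omega(\sigma)$. Freeze the state. By (2), $\bar h_i$ then depends on at most $2T^2$ signs, and $\sigma_i$ is not among them.

The resulting dependency digraph on the narrow rows has out-degree at most $2T^2$. Every subgraph of its underlying graph has average degree at most $4T^2$, so it can be properly colored with $4T^2+1$ colors.

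For a color class $Q$, the values $(\bar h_i)_{i\in Q}$ are determined by the signs outside $Q$. Conditioning on those signs and applying Hoeffding's inequality gives

$$
\sum_{i\in Q}\sigma_i\bar h_i\le\log N\,\Big(\sum_{i\in Q}\bar h_i\Big)^{1/2}
$$

outside an event of negligible probability. Take a union bound over states and colors, and substitute $\omega=\omega(\sigma)$.

Let $\bar F$ and $\bar H$ be the sums of $\sigma_i\bar h_i$ and $\bar h_i$ over the narrow rows. By Cauchy–Schwarz, $\bar F\le b\sqrt{\bar H}$ with $b=3T\log N$. A row with $\bar h_i=1$ and $\sigma_i=-1$ is active, so $\bar H\le\bar F+2H$. Solving the resulting quadratic inequality and using (3), we get

$$
\sum_{i\text{ narrow}}\sigma_ih_i\le\bar F\le b^2+b\sqrt{2H}\le N^{7\varepsilon}(1+H)^{1/2}. \tag{10}
$$

*Wide rows.* For each $\mathcal P$, fix a split of the coordinates into $T$ folds such that $\sum_{j\in Q}e_{ij}^2\le2\rho_i^2/T$ for every fold $Q$ and every wide row $i$. Such a split exists. Indeed, for a uniformly random split, each of these sums has independent terms in $[0,1]$ and mean $\rho_i^2/T\ge T$. By Chernoff's bound, the split fails with probability at most $NTe^{-T/3}<1$.

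By Hoeffding's inequality and $\theta^2T\ge N^\varepsilon$, outside an event of negligible probability,

$$
\Big|\sum_{j\in Q}e_{ij}\sigma_j\Big|\le\theta\rho_i/2 \tag{11}
$$

for all partitions, folds and wide rows. For a state and a fold $Q$, define

$$
I_Q=\Big\{i\in Q\text{ wide}:\ \ell_i(\omega)+\sum_{j\notin Q}e_{ij}\sigma_j\ge a_i-\theta\rho_i/2\Big\}.
$$

With the state frozen, $I_Q$ is determined by the signs outside $Q$. Condition on those signs, and then on the signs in $Q\setminus I_Q$. The original functions $(h_i)_{i\in I_Q}$ now form a threshold system of size $|I_Q|$ in the remaining independent signs.

Apply Lemma B.1 with a failure exponent large enough for a union bound over all states and folds. With probability at least $1-N^{-A-1}$, all of them satisfy

$$
\sum_{i\in I_Q}\sigma_ih_i\le N^\varepsilon|I_Q|^{2/3}.
$$

Substitute $\omega=\omega(\sigma)$. By (11), $I_Q$ contains every active wide row in $Q$. Also by (11), each member of $I_Q$ has $v_i\ge a_i-\theta\rho_i$, so it is active or belongs to $\mathcal J(\mathcal P)$. Hence

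$$
\sum_{i\text{ wide}}\sigma_ih_i\le TN^\varepsilon\big(H+|\mathcal J(\mathcal P)|\big)^{2/3}. \tag{12}
$$

Finally, choose $\mathcal P$ as in Lemma B.3 and add (10) and (12). This gives $F\le N^{8\varepsilon}(1+H)^{2/3}$, with total failure probability at most $N^{-A}$. ∎

We now return to nearest neighbors.

*Proof of Theorem 3.1.* Draw $N=2n$ independent observations, together with independent uniform signs. Call an observation *selected* if its sign is $+1$. Exactly $n$ are selected with probability at least $1/(2n+1)$. Conditionally on this event, the selected observations in index order have the law of $S$, and the others form an independent test sample $S'$.

*Step 1: reduction to threshold systems.* Fix the observations, an integer $k$, a class $c$, and the signs of all observations outside class $c$. Consider an observation $i$ of class $c$. Let $o_1,o_2,\dots$ be the selected observations outside class $c$, ranked as neighbors of $X_i$.

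Call $j\in\{0,\dots,k\}$ *winning* if $c$ wins the vote formed by $j$ ballots for $c$ and the labels of those of $o_1,\dots,o_{k-j}$ that exist. The value $k$ is winning, and if $j<k$ is winning then so is $j+1$. Let $j_i$ be the smallest winning value.

Let $W_i$ consist of the class-$c$ observations other than $i$ that are ranked before $o_{k-j_i+1}$. If that point does not exist, let $W_i$ contain all class-$c$ observations other than $i$. Neither $j_i$ nor $W_i$ depends on the signs in class $c$.

Suppose at least $k$ observations other than $i$ are selected. The $k$-NN rule built from them predicts $c$ at $X_i$ exactly when at least $j_i$ of the $k$ neighbors have class $c$. This happens exactly when at least $j_i$ members of $W_i$ are selected. So the indicator of a correct prediction is

$$
h_i=\mathbf 1\Big\{\sum_{j\in W_i}\sigma_j>2j_i-|W_i|-\tfrac12\Big\}.
$$

We use this formula to define $h_i$ for all sign vectors. It gives a threshold system, which we pad to size $N$ with dummy signs and switched-off rows. When exactly $n$ observations are selected, $h_i$ records the correctness of the LOO prediction for a point of $S$, and of $f_{n,k}$ for a point of $S'$.

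*Step 2: applying Lemma B.4.* Let $P_c$ and $G_c$ count the class-$c$ points of $S$ and $S'$, respectively, that have $h_i=1$ and are misclassified by $f^*$. Let $P'_c$ and $G'_c$ count those that have $h_i=0$ and are classified correctly by $f^*$. Put $K=N^{\varepsilon/4}$.

Apply Lemma B.4 twice. First keep only the rows with $f^*(X_i)\ne c$. Then keep only the rows with $f^*(X_i)=c$, and use $1-h_i=\mathbf 1\{\langle w_i,-\sigma\rangle>-a_i\}$. We obtain

$$
P_c-G_c\le K(1+P_c+G_c)^{2/3},\qquad G'_c-P'_c\le K(1+P'_c+G'_c)^{2/3}. \tag{13}
$$

At most $2n$ classes occur, and the failure exponent in Lemma B.4 is arbitrary. So (13) holds for all $k$ and $c$ with probability at least $1-n^{-A}/2$, even after conditioning on exactly $n$ selected observations.

Put $y=P_c-G_c$. If $y\le1+2G_c$, then (13) gives $y\le2K(1+2G_c)^{2/3}$. Otherwise $y\le K(2y)^{2/3}$, so $y\le4K^3$. Similarly, if $G'_c-P'_c>0$, then (13) bounds it by $K(1+2G'_c)^{2/3}$.

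Let $\mathcal E'_k$ be the empirical excess error of $f_{n,k}$ over $f^*$ on $S'$. Let $G$ be the number of points of $S'$ where these two classifiers disagree, so that $\sum_c(G_c+G'_c)\le G$. Summing over classes and using concavity,

$$
n(\mathcal E'_k-\widehat{\mathcal E}_k)=\sum_c(P_c-G_c+G'_c-P'_c)\lesssim MK^3+KM^{1/3}G^{2/3}. \tag{14}
$$

*Step 3: removing the test sample.* Write $D_k=D(f_{n,k})$. Given $S$, each summand of $n\mathcal E'_k$ has second moment at most $D_k$. By Bernstein's inequality, with probability at least $1-n^{-A}/2$, every $k$ satisfies

$$
G\le2nD_k+C_A\log n,\qquad n\big(\mathcal E(f_{n,k})-\mathcal E'_k\big)\le C_A\big(\sqrt{nD_k\log n}+\log n\big).
$$

Combine these bounds with (14), and use $\sqrt{nD_k}\le1+(nD_k)^{2/3}$. For large $n$, the constants, the logarithms and $K^3$ are absorbed by $n^\varepsilon$. The resulting inequality involves only $S$, which proves the theorem. ∎

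### B.2 Proof of Theorem 3.2

We may assume $M\le n$, since otherwise the claim is trivial. Put

$$
p=\frac{2\alpha}{3(1+\alpha)}\le\frac23,\qquad a=n^{\varepsilon/4}(B+1)^{2/3}\Big(\frac Mn\Big)^{1/3}.
$$

By Theorem 3.1 and (1), with probability at least $1-n^{-2}$,

$$
\mathcal E(\hat f)\le\min_k\widehat{\mathcal E}_k+a\,\mathcal E(\hat f)^p+n^{\varepsilon/4}M/n.
$$

If $ay^p>\varepsilon y/2$, then $y<(2a/\varepsilon)^{1/(1-p)}$. Since $p/(1-p)\le2$, every $y\ge0$ therefore satisfies

$$
ay^p\le\frac\varepsilon2\,y+\frac4{\varepsilon^2}\,a^{1/(1-p)}.
$$

Here $1/(1-p)=3(1+\alpha)/(3+\alpha)\le3$. So, on the same event,

$$
\Big(1-\frac\varepsilon2\Big)\mathcal E(\hat f)-\min_k\widehat{\mathcal E}_k\le C_{\varepsilon,B}\,n^{3\varepsilon/4}\Big(\frac Mn\Big)^{\frac{1+\alpha}{3+\alpha}}.
$$

The left side never exceeds $2$, so the exceptional event adds at most $2n^{-2}$ to its expectation. The theorem follows from $\mathbb E\min_k\widehat{\mathcal E}_k\le\min_k\mathbb E\,\mathcal E(f_{n-1,k})$ and $(1-\varepsilon/2)^{-1}\le1+\varepsilon$. ∎

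### B.3 Proof of Theorem 3.3

By Chernoff's bound, with probability $1-o(1)$ every atom receives at least $s$ observations and every light atom receives at most $3s$. Condition on covariates with this property.

For an atom $b$, let $T_b$ be the sum of its first $s$ labels, and let $U_b$ be the sum of all its labels. There are at most $n$ heavy atoms. By Hoeffding's inequality, all of them have $T_b>0$ and $U_b>0$ with probability $1-o(1)$.

*Step 1: the LOO error at $k=s-1$.* If $T_b\ne0$, then $|T_b|\ge2$ because $s$ is even. Every LOO vote at $b$ uses all but one of the first $s$ labels there, so it returns $\operatorname{sign}T_b$. Thus, when no light atom has $T_b=0$,

$$
n\widehat{\mathcal E}_{s-1}=\sum_{b\text{ light}}V_b,\qquad V_b=U_b\mathbf 1\{T_b<0\}.
$$

The pairs $(T_b,U_b)$ are independent across atoms, and $\mathbb P(T_b=0)\le s^{-1/2}$. So with probability at least $e^{-1}-o(1)$, no light atom has $T_b=0$.

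For a light atom, put $W=T_b-s\gamma$. By Hölder's inequality, $\mathbb E|W|\ge(\mathbb EW^2)^{3/2}/(\mathbb EW^4)^{1/2}\ge\sqrt s/2$ for large $s$. Hence

$$
\mathbb E\big[T_b\mathbf 1\{T_b<0\}\big]=\frac{s\gamma-\mathbb E|T_b|}2\le s\gamma-\frac{\sqrt s}4.
$$

The variable $U_b-T_b$ is independent of $T_b$ and has mean in $[0,2s\gamma]$. Therefore $\mathbb EV_b\le3s\gamma-\sqrt s/4=-\sqrt s/8$. Also $\mathbb EV_b^2\le\mathbb EU_b^2\le4s$.

By Chebyshev's inequality, $\sum_{b\text{ light}}V_b\le-m\sqrt s/16$ with probability $1-o(1)$. By Markov's inequality, $\sum_{b\text{ light}}U_b^2\le40ms$ with probability at least $0.9$. For large $n$, all the events above hold together with probability at least $1/5$.

*Step 2: every minimizer is bad.* With two labels, if $f_{n,k}(X_i)\ne Y_i$, then deleting observation $i$ leaves the prediction at $X_i$ unchanged. So the LOO error is at least the training error.

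Let $\mathcal W$ be the set of light atoms where $\hat f=-1$. On the events of Step 1, heavy atoms have $U_b>0$, and therefore

$$
-\frac{m\sqrt s}{16}\ge n\widehat{\mathcal E}_{s-1}\ge n\widehat{\mathcal E}_{\hat k}\ge\sum_{b\in\mathcal W}U_b\ge-\sqrt{40ms\,|\mathcal W|}.
$$

This forces $|\mathcal W|\ge m/10240$. Consequently

$$
\mathcal E(\hat f)\ge\gamma\,\frac{2s}n\,|\mathcal W|\gtrsim\frac sn\ge n^{-\frac{1+\alpha}{3+\alpha}},
$$

which proves the first claim.

Suppose finally that there is one heavy atom, with $\eta=1$. For $t<1$ we have $\mathbb P(g(X)\le t)=\pi\mathbf 1\{t\ge\gamma\}$, and $\pi\asymp\gamma^\alpha$. This gives the margin condition. Since $\pi\to0$, Hoeffding's inequality shows that the majority of $n-1$ labels is $1$ except with probability $e^{-cn}$. Hence $\mathbb E\,\mathcal E(f_{n-1,n-1})\le e^{-cn}$. ∎

### B.4 Proof of Theorem 3.4

Steps 1 and 2 are standard [5–8]. We include them because the definitions of the classes vary across the literature.

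*Step 1: upper bounds.* Let $t=k^{-1/2}$. For $x$ in the support, let $\mathcal B_x$ be the ball around $x$ of radius $(g(x)/2L)^{1/\beta}$.

Suppose $n\mu(\mathcal B_x)\ge2k$. Then the $k$ neighbors of $x$ lie in $\mathcal B_x$ except with probability $e^{-k/4}$. In that case their labels have conditional means of the correct sign and of size at least $g(x)/2$. By Hoeffding's inequality,

$$
\mathbb P\big(f_{n,k}(x)\ne f^*(x)\big)\le2e^{-kg(x)^2/8}.
$$

Splitting the values of $g$ into dyadic ranges and using the margin condition gives

$$
\mathbb E\,\mathcal E(f_{n,k})\lesssim t^{1+\alpha}+\mathbb E\big[g(X)\mathbf 1\{\mu(\mathcal B_X)<2k/n\}\big]. \tag{15}
$$

For any $\mu$, covering the cube by sets of diameter $r\le1$ shows that the points whose $r$-ball has mass below $\delta$ have total mass $O(\delta r^{-d})$. If $\beta<d$, the last term of (15) is therefore at most of order

$$
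t^{1+\alpha}+\frac kn\sum_{j\ge0}(2^jt)^{1-d/\beta}\lesssim t^{1+\alpha}+\frac{t^{-1-d/\beta}}n.
$$

The choice $t\asymp n^{-1/(2+\alpha+d/\beta)}$ gives the stated rate over $\mathcal H$.

Over $\mathcal H_+$, the event in (15) forces $g(X)\lesssim(k/n)^{\beta/d}$. The choice $t\asymp n^{-1/(2+d/\beta)}$ then gives the rate $n^{-(1+\alpha)/(2+d/\beta)}$.

Now apply Theorem 3.2, using these bounds with $n-1$ observations. For small $\varepsilon$, its remainder is of smaller order than the first rate when $\beta<d$. It is of smaller order than the second rate when $(1+\alpha)\beta<d$, and it dominates the second rate otherwise. This proves all the upper bounds.

*Step 2: minimax lower bounds.* Suppose $Q$ is a set of atoms, each of mass $p\le1/(n\delta^2)$, on which $\eta=\pm\delta$ with independent uniform signs and $\delta\le1/2$. Two sample laws that differ in one sign have Kullback–Leibler divergence at most $3np\delta^2\le3$. By the Bretagnolle–Huber inequality, any classifier gets each sign wrong with probability at least $e^{-3}/4$. Its average excess risk is thus $\gtrsim\delta p|Q|$.

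For $\mathcal H$, let $q=\lceil n^{1/(d+(2+\alpha)\beta)}\rceil$ and take

$$
\delta=q^{-\beta},\qquad Q=\Big\{\frac1{2q},\frac2{2q},\dots,\frac12\Big\}^d,\qquad p=\frac1{n\delta^2}.
$$

Then $p|Q|\asymp\delta^\alpha$. Put the remaining mass at $(1,\dots,1)$, with $\eta=1$. The Hölder and margin conditions hold for large $L$.

For $\mathcal H_+$, let $q=\lceil n^{1/(d+2\beta)}\rceil$ and $\delta=q^{-\beta}$, and let $\mu$ be uniform on $\{1/q,\dots,1\}^d$. Let $Q$ consist of the grid points with $\|x\|_\infty\le\delta^{\alpha/d}$. Since $\alpha\beta<d$, we again have $p|Q|\asymp\delta^\alpha$. Outside $Q$, set $\eta(x)=\operatorname{dist}_\infty(x,Q)^\beta\ge\delta$. The Hölder and minimal mass conditions hold for large $L$. For $\delta\le u\le1$,

$$
\mathbb P(g(X)\le u)\le(\delta^{\alpha/d}+u^{1/\beta})^d\le2^du^\alpha,
$$

so the margin condition holds too.

In both cases the lower bound is of order $\delta^{1+\alpha}$, as claimed.

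*Step 3: the LOO lower bound inside $\mathcal H_+$.* We place a distribution from Section 3.2.1 on the first coordinate axis. Put the light atoms at distinct points of $[0,1/n]$. Let $J$ be the largest integer with $2^{-Jd}\ge\pi$. For $0\le j\le J$, put a heavy atom at $x_j=2^{-j}$, with $\eta(x_j)=x_j^\beta$ and mass proportional to $x_j^d$.

For large $n$, the mass of $x_j$ lies in $[x_j^d/4,\,x_j^d]$, so it is at least $\pi/4\ge2s/n$. Since $\alpha\beta<d$ and $\pi\asymp s^{-\alpha/2}$, we also have $\eta(x_j)\ge\pi^{\beta/d}\ge(\log n)/\sqrt s$. These atoms therefore qualify as heavy. It remains to check the three conditions defining $\mathcal H_+$.

- **Hölder condition.** The map $x\mapsto x^\beta$ is $\beta$-Hölder, and $\eta$ is constant on the light atoms. The distance from $x_j$ to a light atom is at least $x_j/2$, while $0\le\eta(x_j)-\gamma\le x_j^\beta$.
- **Margin condition.** For $u\le1$, we have $\mathbb P(g(X)\le u)\le\pi\mathbf 1\{u\ge\gamma\}+2u^{d/\beta}\lesssim u^\alpha$.
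- **Minimal mass.** Consider a ball of radius $r\le1$. If it is centered at $x_j$ with $r\le x_j$, or at a light atom with $r\le1/n$, its center alone has mass at least $r^d/4$. If it is centered at a light atom with $1/n<r<x_J$, it contains the total light mass $\pi\ge(r/2)^d$. In every other case it contains the heavy atom in $(r/2,r]$, which has mass at least $(r/2)^d/4$.

Thus the distribution belongs to $\mathcal H_+$ when $L\ge L_0(\alpha,\beta,d)$. Theorem 3.3 gives $\sup_{\mathcal H_+}\mathbb E\,\mathcal E(\hat f)\gtrsim n^{-(1+\alpha)/(3+\alpha)}$. When $(1+\alpha)\beta\ge d$, this matches the upper bound of Step 1 up to a factor $n^{o(1)}$. ∎
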